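# Greedy Maximization of Current Flow Group Closeness Matches the Optimum with Triple Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—The current flow closeness centrality (CFCC) of a node group $S$ in a connected $n$-node graph is $n/\mathrm{Tr}(L_{-S}^{-1})$. The usual guarantee for maximizing it greedily concerns the reduction of this trace, not the centrality itself. We ask how many greedy steps are needed to compete with the best group of $k$ nodes. On every connected undirected graph with positive edge weights, $3k-1$ exact greedy steps reach at least the optimal CFCC, and $2k-1$ steps reach at least one ninth of it. For every $k\ge2$, $2k-2$ steps can lose an arbitrarily large factor, even on unweighted trees. On weighted graphs, the coefficient $3$ cannot be lowered below $\pi^2/4$. Consequently, greedy selection is a $3$-approximation for the smallest group with a prescribed centrality, for which the known factor was logarithmic. On unweighted graphs with $m$ edges, a randomized variant matches the optimum with $\lceil(3+\epsilon)k\rceil$ nodes in $\tilde O(km\epsilon^{-2})$ time, with high probability.**

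***Index Terms*—centrality, resistance distance, greedy algorithm, Schur complement, resource augmentation.**

## I. Introduction

Current flow closeness [3] rates a node by its effective resistances to the rest of a network. Li *et al.* [2] extended it to groups, proved that finding the most central group of $k$ nodes is NP-hard, and analyzed the greedy algorithm. Xia and Zhang [1] accelerated that algorithm with spanning forests and Schur complements. On the small graphs where they could compute the optimum, greedy groups came very close to it.

The guarantees in [1], [2] do not explain this. They bound the decrease in total resistance that follows the first selection. Almost all of that decrease can be achieved while the remaining resistance, which determines the centrality, is still far too large. Running the algorithm longer shrinks the bound on the gap geometrically, but that bound never reaches zero.

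A user can easily let the algorithm run past the budget. This suggests a different question: *after how many steps is the greedy group actually as central as the best group of $k$ nodes?* Supermodularity alone gives an answer with a logarithmic factor, as for set cover. For closeness based on shortest paths, no polynomial-time algorithm achieves a constant factor unless P = NP (Section VI).

**Contributions.** For current flow closeness, a constant factor suffices. The proof follows the Schur complement onto an optimal group as the greedy nodes are grounded. Each step must ground an optimal node, separate optimal nodes from one another, or make progress that the optimal group does not make. Fractional versions of the first two events can occur only $O(k)$ times in total.

- On every connected weighted graph, $3k-1$ exact greedy steps match the best $k$ nodes (Theorem IV.4). This gives a $3$-approximation for the smallest group reaching a target centrality.
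- Exactly $2k-1$ steps are needed for a bounded ratio. They give ratio at most $9$ (Theorem IV.6), whereas for $k\ge 2$, $2k-2$ steps give no bounded ratio on unweighted trees (Theorem V.1).
- On weighted graphs, matching the optimum can require $(\pi^2/4-o(1))k\approx2.47k$ steps (Theorem V.3).
- Gains with a fixed relative error are not accurate enough to match the optimum. A stricter selection rule is, and on unweighted graphs it takes nearly linear time per step (Theorem IV.8).

## II. Preliminaries

### A. Notations

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$ edges and positive conductances. Its weighted degrees are $d_u$ and its Laplacian is $L$. Deleting the rows and columns in $S$ gives $L_{-S}$. We write $S+u$ for $S\cup\{u\}$. Inequalities between vectors are entrywise, and $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.

Each node has a weight $\mu_u>0$, and for vectors on $V$ we put $\langle x,y\rangle=\sum_u\mu_ux(u)y(u)$ and $\|x\|^2=\langle x,x\rangle$. CFCC is the case $\mu\equiv1$.

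**Table I. Recurring symbols.**

| Notation | Description |
|---|---|
| $\Gamma^S$ | $L_{-S}^{-1}$, padded with zeros on $S$ |
| $R(u,S)$ | The resistance $\Gamma^S_{uu}$ from $u$ to $S$ |
| $\pi_x(u,S)$ | The probability that a random walk from $x$ visits $u$ before $S$ |
| $f(S)$ | The total resistance $\sum_u\mu_uR(u,S)$ |
| $\Delta(u,S)$ | The gain $f(S)-f(S+u)$ |
| $O$ | An arbitrary reference group of $k\geq1$ nodes |

### B. Grounded Laplacians and Random Walks

We use the following standard facts [2], [14]. Here $S$ is nonempty, $u\notin S$ and $T\subseteq V\setminus S$.

- **(F1)** $\Gamma^S_{xu}=R(u,S)\pi_x(u,S)$, and both factors are nonincreasing in $S$. A walk started at $u$ and stopped on $S$ makes $d_uR(u,S)$ visits to $u$ in expectation.
- **(F2)** $\Gamma^{S\cup T}=\Gamma^S-\Gamma^S_{VT}(\Gamma^S_{TT})^{-1}\Gamma^S_{TV}$.
- **(F3)** $(\Gamma^S_{TT})^{-1}$ is the Schur complement of $L_{-S}$ onto $T$. Its off-diagonal entries are nonpositive.

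### C. Group Centrality and Greedy Selection

For $\mu\equiv1$, the CFCC of $S$ is $C(S)=n/f(S)$. Define
$$\phi^S_u=\Gamma^Se_u/\sqrt{\Gamma^S_{uu}}=\sqrt{R(u,S)}\,\pi_\cdot(u,S).$$
By (F2), $\Delta(u,S)=\|\phi_u^S\|^2$ for $u\notin S$. By (F1), gains are nonincreasing in $S$, so
$$f(S)-f(S\cup O)\le\sum_{o\in O}\Delta(o,S).\tag{1}$$

The algorithm Greedy first selects a node minimizing $f(\{u\})$, and then repeatedly adds a node of maximum gain. Ties are broken arbitrarily. It stops if it exhausts $V$, in which case $f=0$ and all our upper bounds are trivial.

### D. State-of-the-art Guarantees

Let $S_N$ be the greedy group after $N$ steps. The analysis in [1], [2], which follows [10], rests on
$$f(S_N)-f(O)\le(1-1/k)^{N-1}\big(f(S_1)-f(O)\big).$$
For reaching a target value of $f$, with one node grounded in advance, Mahalanabis and Štefankovič [4] derive from [11] the approximation factor $1+\ln\big((n-1)^2r_{\max}/r_{\min}\big)$. Here $r_{\max}$ and $r_{\min}$ are the extreme edge resistances. Clark *et al.* [5] also obtain a logarithmic factor. We know of no earlier constant factor.

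## III. Analysis of a Single Step

This section describes the effect of grounding one node. We first follow the gains of the other nodes (Lemma III.2), then split the selected node's gain along $O$ (Lemma III.3), and finally measure how much the step separates $O$ (Lemma III.4).

Fix a nonempty $S$ and a node $s\notin S$, and put $S'=S+s$. Unprimed symbols refer to $S$ and primed symbols to $S'$. Write $g=\Delta(s,S)$, $a_u=\Delta(u,S)$, $a_u'=\Delta(u,S')$ and $p(x)=\pi_x(s,S)$.

### A. Change of the Marginal Gains

For $u\notin S'$, define
$$\xi_u=\frac{\Gamma_{us}}{\sqrt{\Gamma_{ss}\Gamma'_{uu}}},\qquad v_u=\sqrt{1+\xi_u^2},\qquad y_u=\frac{\langle\phi_u',\phi_s\rangle}{g}\ge0.$$
By (F2), $v_u^2=\Gamma_{uu}/\Gamma'_{uu}$ and
$$v_u\phi_u=\phi_u'+\xi_u\phi_s.\tag{2}$$
By (F1) and the strong Markov property,
$$\xi_u\phi_u'(x)=\sqrt{\Gamma_{ss}}\;\pi_x(u,S')\,p(u)\le\sqrt{\Gamma_{ss}}\,p(x)=\phi_s(x).\tag{3}$$

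**Definition III.1 (Stable node).** For $u,s\notin S$, let $\sigma(u,s)=1-\Gamma_{us}^2/(\Gamma_{uu}\Gamma_{ss})$, which equals $v_u^{-2}$ when $u\ne s$. The node $s$ is *$\epsilon$-stable* if $a_u\le(1+\epsilon\,\sigma(u,s))\,g$ for all $u\notin S$.

The exact greedy choices are precisely the $0$-stable nodes. Put $\lambda=1+\epsilon$, and define
$$\chi(x)=\begin{cases}x&0\le x\le1,\\ 2-1/x&x\ge1,\end{cases}\qquad D_u=\chi(a_u)-\chi(a_u')\ge0\quad(u\in V).$$

**Lemma III.2.** *Let $u\notin S'$ and $q_u=a_u'+2g\xi_uy_u$. Then*
$$v_u^2(a_u-g)=q_u-g,\tag{4}$$
$$v_u^2(a_u-a_u')=g\xi_u^2+2g\xi_uy_u-\xi_u^2a_u'\ge g\xi_u^2.\tag{5}$$
*If $s$ is $\epsilon$-stable, then $y_u\le\lambda(v_u-\xi_u)$. If in addition $g\ge1$, then*
$$\lambda^2D_u\ge\frac{a_u-a_u'}{g}\,\min\{1,v_u^2/g\}.\tag{6}$$

*Proof:* Taking squared norms in (2) gives both identities. By (3), $g\xi_uy_u\ge\xi_u^2a_u'$. This proves the inequality in (5) and shows that $q_u\ge v_u^2a_u'$.

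By (4), stability implies $q_u\le\lambda g$. Cauchy–Schwarz gives $gy_u^2\le a_u'$, so $y_u^2+2\xi_uy_u\le\lambda$. Hence $(y_u/\lambda)^2+2\xi_u(y_u/\lambda)\le1$, which means $y_u/\lambda\le v_u-\xi_u$.

For $0\le a'\le a$, we have
$$\chi(a)-\chi(a')\ge\frac{a-a'}{\max\{1,a\}\max\{1,a'\}}.$$
This is an equality unless $a'<1<a$, where it reduces to $(1-a')(1-1/a)\ge0$. Substituting $a_u\le\lambda g$ and $a_u'\le\lambda g/v_u^2$ gives (6). ∎

### B. Decomposition Along the Reference Group

Let $T=O\setminus S'$ and $h(x)=\pi_x(s,S\cup T)$. Let $K'$ be the matrix on $T$ with entries $\Gamma'_{ij}/\sqrt{\Gamma'_{ii}\Gamma'_{jj}}$. These entries lie in $[0,1]$, and the diagonal is $1$. By (F3), $J'=K'^{-1}$ has nonpositive off-diagonal entries. In matrix expressions, $\xi$ and $v$ are restricted to $T$. Empty sums are zero.

**Lemma III.3.** *Put $\psi=\sqrt{\Gamma_{ss}}\,(p-h)$, $\nu=J'\xi$ and $w=1+\nu^\top\xi$. Then*
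$$0\le\nu\le\xi,\qquad\psi=\sum_{o\in T}\nu_o\phi_o',\qquad\|\psi\|^2\ge\sum_{o\in T}\nu_o\xi_oa_o'.$$
*Moreover, $R(s,S\cup T)=\Gamma_{ss}/w$ and $\Delta(s,S\cup T)=\|\phi_s-\psi\|^2/w$.*

*Proof:* The function $p-h$ vanishes on $S'$ and is harmonic outside $S'\cup T$. On $T$ we have $L(p-h)=-Lh\ge0$, since $h$ is nonnegative and vanishes there. Thus $\psi$ is a nonnegative combination of the vectors $\phi_o'$, $o\in T$. Evaluating it on $T$ shows that its coefficient vector $\nu$ satisfies $K'\nu=\xi$. In particular, $\nu\le\xi$.

The value $p(x)-h(x)$ is the probability that a walk from $x$ visits $T$ before $S'$ and then reaches $s$ before $S$. It is therefore at least $\pi_x(o,S')p(o)$ for each $o\in T$. By (3), $\psi\ge\xi_o\phi_o'$. Hence $\|\psi\|^2=\sum_o\nu_o\langle\phi_o',\psi\rangle\ge\sum_o\nu_o\xi_oa_o'$.

Finally, (F2) and the Sherman–Morrison formula give
$$R(s,S\cup T)=\Gamma_{ss}\big(1-\xi^\top(K'+\xi\xi^\top)^{-1}\xi\big)=\Gamma_{ss}/w.$$
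Since $\phi_s-\psi=\sqrt{\Gamma_{ss}}\,h$ and $\Delta(s,S\cup T)=R(s,S\cup T)\|h\|^2$, the last claim follows. ∎

We will use the three scalars
$$X=\sum_{o\in T}\nu_oy_o=\frac{\langle\psi,\phi_s\rangle}{g},\qquad r=1-X,\qquad Y=\sum_{o\in T}\nu_o(v_o-\xi_o).$$
Since $0\le\psi\le\phi_s$, we have $0\le X\le1$. If $s$ is $\epsilon$-stable, Lemma III.2 gives $Y\ge X/\lambda$.

### C. Effective Size of the Reference Group

Let $K$ be the matrix on $O\setminus S$ with entries $\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$, and define
$$Z(S)=|O\cap S|+\mathbf 1^\top K^{-1}\mathbf 1.$$
The second term is Leinster's *magnitude* [12] of the similarity matrix $K$. Intuitively, it counts the electrically separate clusters of $O\setminus S$.

**Lemma III.4.** *We have $1\le Z(S)\le k$, and $\eta=Z(S')-Z(S)$ is nonnegative. If $s\notin O$, then*
$$\eta\ge1-2(1-Y)+(1-Y)^2/w.\tag{7}$$

*Proof:* We have $v_iv_j\ge1+\xi_i\xi_j$, with equality for $i=j$. The sign pattern of $J'$ therefore gives
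$$v^\top J'v\le\mathbf 1^\top J'\mathbf 1+(w-1).\tag{8}$$
Also, (F2) gives $v_iv_jK_{ij}=K'_{ij}+\xi_i\xi_j$ for $i,j\in T$.

Suppose $s\notin O$. By Sherman–Morrison, $\mathbf 1^\top K^{-1}\mathbf 1=v^\top J'v-(\nu^\top v)^2/w$. Hence
$$\eta\ge(\nu^\top v)^2/w-(w-1).$$
Substituting $\nu^\top v=w-1+Y$ gives (7). Since $\xi_o\le\mathbf 1^\top\nu$, we have $w-1\le(\mathbf 1^\top\nu)^2$. The triangle inequality for the planar vectors $\nu_o(1,\xi_o)$ then yields
$$(\nu^\top v)^2\ge(\mathbf 1^\top\nu)^2+(w-1)^2\ge w(w-1),$$
so $\eta\ge0$.

Suppose $s\in O$. Block inversion at $s$, followed by (8), gives
$$\mathbf 1^\top K^{-1}\mathbf 1=1+(v-\xi)^\top J'(v-\xi)\le1+\mathbf 1^\top J'\mathbf 1-2Y.$$
Again $\eta\ge0$.

Monotonicity now gives $Z(S)\le Z(S\cup O)=k$. If $O\setminus S$ contains a node $o$, then Cauchy–Schwarz gives $\mathbf 1^\top K^{-1}\mathbf 1\ge1/K_{oo}=1$. Otherwise $Z(S)=k$. ∎

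## IV. Guarantees for Greedy Selection

We now sum one-step inequalities along a run. Theorem IV.4 matches the optimum, Theorem IV.6 gives a constant ratio earlier, and Theorem IV.8 gives a fast implementation.

### A. Treatment of the First Node

**Lemma IV.1.** *Fix $N$, $k$ and $c$. Suppose that, for all conductances and node weights, $N$ exact greedy steps from any nonempty $S_0$ produce a set $S$ with $f(S)\le c\,f(S_0\cup O)$ for all $|O|=k$. Then the first $N$ nodes of Greedy satisfy $f(S_N)\le c\,f(O)$.*

*Proof:* Let $s_1$ be the first node of Greedy. Increase its weight by $\beta>0$, and join it to a new node $z$ by conductance $\kappa$. Call the new objective $\tilde f$.

If $s_1\in S$, then $\tilde f(S+z)=f(S)$. For $u\neq s_1$, as $\kappa\to0$,
$$\tilde f(\{z,u\})\to f(\{u\})+\beta R(s_1,\{u\})>f(\{s_1\}).$$
For small $\kappa$, the original sequence is thus a greedy sequence from $S_0=\{z\}$. Also $\tilde f(O+z)\le f(O)+\beta R(s_1,O)$. Apply the hypothesis and let $\beta\to0$. ∎

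### B. Matching the Optimum

**Lemma IV.2.** *Suppose $s$ is $\epsilon$-stable and $g\ge1$. With $b=\Delta(s,S\cup O)$,*
$$b+\eta+\lambda^2\sum_{o\in O}D_o\ge1-2\epsilon.$$

*Proof:* All terms on the left are nonnegative. If $s\in O$, then $D_s=\chi(g)\ge1$. So assume $s\notin O$.

Put $t_o=\nu_o/\xi_o\in[0,1]$, with $t_o=0$ if $\xi_o=0$. By (5) and Lemma III.3,
$$\sum_{o\in T}t_ov_o^2\,\frac{a_o-a_o'}{g}\ge(w-1)+2X-\frac{\|\psi\|^2}{g}=w-\frac{\|\phi_s-\psi\|^2}{g}=w\Big(1-\frac bg\Big).$$
Now $t_ov_o^2=t_o+\nu_o\xi_o\le\min\{v_o^2,w\}$. Therefore $t_ov_o^2/\max\{g,w\}\le\min\{1,v_o^2/g\}$, and (6) gives
$$\mathcal D:=\lambda^2\sum_{o\in O}D_o\ge\tau(1-b/g),\qquad\text{where }\tau=\min\{1,w/g\}.$$

If $w\ge g$, then $b+\mathcal D\ge1+b(1-1/g)\ge1$, and we are done.

Suppose $w<g$. Since $\langle\phi_s-\psi,\phi_s\rangle=gr$, Cauchy–Schwarz gives $b\ge gr^2/w=r^2/\tau$. Consequently,
$$b+\mathcal D\ge\tau+b(1-\tau/g)\ge\tau+r^2/\tau-r^2/g\ge2r-r^2/g.$$
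The right side of (7) is nondecreasing for $Y\ge0$ and has slope at most $2$ on $[0,1]$. As $Y\ge X/\lambda$ and $X-X/\lambda\le\epsilon$, we get
$$\eta\ge1-2r+r^2/w-2\epsilon.$$
Adding the last two inequalities and using $w<g$ completes the proof. ∎

**Lemma IV.3.** *Let $S$ arise from a nonempty $S_0$ by $N$ successive $\epsilon$-stable steps. If $(1-2\epsilon)N\ge(1+2\lambda^2)k-1$, then $f(S)\le f(S_0\cup O)$.*

*Proof:* Rescale the conductances so that the smallest of the $N$ selected gains is $1$. Stability is unaffected. Applying stability at that step, and then monotonicity of gains, gives $\Delta(o,S)\le\lambda$ for all $o$. Hence, by (1),
$$\lambda^2\sum_{o\in O}\chi(\Delta(o,S))\ge\sum_{o\in O}\Delta(o,S)\ge f(S)-f(S\cup O).$$

Sum Lemma IV.2 over the run. The terms $b$ sum to $f(S_0\cup O)-f(S\cup O)$. The terms $\eta$ sum to at most $k-1$. Since $\chi\le2$, the remaining terms sum to at most $2\lambda^2k-f(S)+f(S\cup O)$. Thus
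$$(1-2\epsilon)N\le f(S_0\cup O)-f(S)+(1+2\lambda^2)k-1.\qquad∎$$

**Theorem IV.4.** *On every connected graph with positive conductances and node weights, Greedy satisfies*
$$f(S_{3k-1})\le\min_{|O|=k}f(O).$$
*In particular, for $\mu\equiv1$, if some $k$ nodes reach a target CFCC, then Greedy reaches it with at most $3k-1$ nodes.*

*Proof:* Combine Lemma IV.3 for $\epsilon=0$ with Lemma IV.1. ∎

For $\mu_u=d_u$, the objective $f(S)$ is the expected number of steps of Wilson's algorithm with root set $S$, the sampling cost considered in [1]. Thus $3k-1$ greedy roots make forest sampling at least as fast as any $k$ roots do.

### C. A Constant Ratio After $2k-1$ Steps

To stop earlier, we truncate the gains at $1$ and charge the resulting deficit to the resistances that remain after grounding $O$.

**Lemma IV.5.** *Suppose $s$ has maximum gain and $g\ge1$. Put $B=\sum_{o\in O}\big(\min\{1,a_o\}-\min\{1,a_o'\}\big)$ and $R_x=R(x,S\cup O)$. Then*
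$$\eta+B+4\sum_{x\in V}\mu_xR_xD_x\ge1.$$

*Proof:* If $s\in O$, then $B\ge1$. If $s\notin O$ and $Y\ge1$, then $\eta\ge1$ by (7). So assume $s\notin O$ and $Y<1$.

*Step 1: Bounding the deficit.* Let $\xi_*=\max_{o\in T}\xi_o$, taken to be $0$ if $T$ is empty. Put $v_*^2=1+\xi_*^2$ and $\theta=\min\{1,g/v_*^2\}$. For $o\in T$, using $g\ge\max\{1,a_o\}$ and (5),
$$1-\min\{1,a_o\}+\min\{1,a_o'\}\le g-a_o+a_o'\le g/v_o^2.$$
Hence $B\ge1-\theta$. By (7) and $Y\ge X$, we have $\eta\ge1-2r$. Since also $\eta\ge0$,
$$\eta+B\ge\theta\eta+1-\theta\ge1-2\theta r.\tag{9}$$
Furthermore, $(v_o-\xi_o)(v_o+\xi_o)=1$ gives
$$w\le1+Y\xi_*(v_*+\xi_*)\le2v_*^2,\qquad\text{so}\qquad\theta w\le2g.\tag{10}$$

*Step 2: Splitting the deficit over nodes.* We have
$$gr=\langle\phi_s-\psi,\phi_s\rangle=\sum_x\mu_xI_x,\qquad I_x=\Gamma_{ss}h(x)p(x).$$
Here $I_x=0$ on $S\cup O$, and $I_s=wR_s$. For any other node $x$, we claim that
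$$I_x\le R_x\min\{\xi_x^2,\;w\xi_x^2/v_x^2\}.\tag{11}$$

For the first bound, split the walk at its last visit to $x$ before it is stopped. By (F1), $p(x)/\Gamma'_{xx}$ equals $d_x$ times the probability that a walk from $x$ reaches $s$ without hitting $S$ or returning to $x$. The ratio $h(x)/R(x,S'\cup O)$ has the same description, except that the walk must also avoid $O$. Therefore $h(x)\le R_x\,p(x)/\Gamma'_{xx}$, which gives $I_x\le R_x\xi_x^2$.

For the second bound, Lemma III.3 and (F1) give
$$\Gamma_{ss}h(x)=w\,\Gamma^{S\cup O}_{xs}=wR_x\pi_s(x,S\cup O)\le wR_x\Gamma_{xs}/\Gamma_{xx}.$$
Multiplying by $p(x)=\Gamma_{xs}/\Gamma_{ss}$ proves the claim.

*Step 3: Charging.* For these nodes $x$, inequalities (10), (11), (5) and (6) yield
$$\frac{\theta I_x}{g}\le2R_x\frac{\xi_x^2}{v_x^2}\min\{1,v_x^2/g\}\le2R_xD_x.$$
The bound $\theta I_x/g\le 2R_xD_x$ also holds at $x=s$, since $D_s\ge1$. Thus $\theta r\le2\sum_x\mu_xR_xD_x$, and (9) finishes the proof. ∎

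**Theorem IV.6.** *On every connected graph with positive conductances and node weights, Greedy satisfies*
$$f(S_{2k-1})\le9\min_{|O|=k}f(O).$$

*Proof:* Let $S$ arise from a nonempty $S_0$ by $2k-1$ exact greedy steps, scaled so that the last gain is $1$. All selected gains are then at least $1$, and all remaining gains are at most $1$.

Sum Lemma IV.5 over the run. For each $x$, the terms $D_x$ sum to at most $2$, and $R_x\le R(x,S_0\cup O)$ throughout. Therefore
$$2k-1\le(k-1)+\Big(k-\sum_{o\in O}\Delta(o,S)\Big)+8f(S_0\cup O).$$
By (1), $f(S)\le f(S\cup O)+8f(S_0\cup O)\le9f(S_0\cup O)$. Now apply Lemma IV.1. ∎

### D. Algorithm Design and Analyses

In this subsection, $G$ is unweighted and $\mu\equiv1$.

The fast algorithms in [1], [2] aim at gains with a fixed relative error. That accuracy alone does not yield Lemma IV.3. Take a path of length $\epsilon^{-j}$, with $1/\epsilon\ge3$ an integer. Ground one end, and attach $M\to\infty$ leaves to the other end $o$. If the nearest grounded node is at distance $\rho$ from $o$, the maximum gain is $M\rho+O(1)$. The node at distance $\epsilon\rho$ from $o$ has gain $(1-\epsilon)M\rho+O(1)$. A rule with relative error $2\epsilon$ may therefore take $j$ such steps and still have $f\ge2M$, whereas $f(\{o\})=M+O(1)$.

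Algorithm 1 finds a stable node instead. It is a noisy, finite version of Ekeland's variational principle [13].

> **Algorithm 1: StableNode$(G,S,\epsilon)$**
>
> **Input:** a graph $G$, a nonempty $S\subsetneq V$, and $0<\epsilon<1$. **Output:** a node outside $S$.
>
> 1. Compute $\bar\gamma\in[\gamma/2,\gamma]$, where $\gamma=\max_u\Delta(u,S)$.
> 2. Set $H=\lfloor2\log_2n\rfloor+2$ and $\alpha=\epsilon\bar\gamma/(12H+2)$. Choose any $s_1\notin S$.
> 3. For $j=1,\dots,H$:
>    - For each $u\notin S$, estimate the score $\Delta(u,S)-\Delta(s_j,S)-6j\alpha\,\sigma(u,s_j)$ to within $\alpha\,\sigma(u,s_j)$.
>    - Let $s_{j+1}$ maximize the estimate. If $s_{j+1}=s_j$, return it.

We use two known routines, each with arbitrarily small inverse-polynomial failure probability. For nonempty $A$, all values $\Gamma^A_{uu}$ and $\Delta(u,A)$ can be estimated within factors $1\pm\delta$ in $\tilde O(m\delta^{-2})$ time [2, Section 7]. A product $\Gamma^Ax$ can be computed to relative accuracy $(\epsilon/n)^{O(1)}$ in $\tilde O(m)$ time [15].

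**Lemma IV.7.** *With high probability, Algorithm 1 returns an $\epsilon$-stable node in $\tilde O(m\epsilon^{-2})$ time.*

*Proof:* For the pivot $s=s_j$, the score of $s$ is exactly zero. By (4), any other score equals $\sigma(u,s)(q_u-g-6j\alpha)$, where
$$\sigma(u,s)=\frac{\Gamma'_{uu}}{\Gamma_{uu}},\qquad q_u=a_u'+\frac{2\Gamma_{us}(\Gamma'\Gamma e_s)_u}{\Gamma_{ss}\Gamma'_{uu}}.$$
By (3), $0\le q_u\le3\gamma$. The diagonal entries involved lie in $[1/n,n]$, and $\gamma\ge1/n$. Hence two linear solves, together with the estimators for $A=S,S'$ at a sufficiently small $\delta=\Theta(\epsilon/\log n)$, give the required accuracy.

Nonnegativity of $\Gamma^{S+x}$ gives the path product inequality $\Gamma_{us}\Gamma_{xx}\ge\Gamma_{ux}\Gamma_{xs}$. Thus $1-\sigma(u,s)\ge(1-\sigma(u,x))(1-\sigma(x,s))$, and $\sigma$ satisfies the triangle inequality.

Put $\sigma_j=\sigma(s_j,s_{j+1})$. Comparing the estimates of $u$ and $s_{j+1}$ and using the triangle inequality, we obtain
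$$\Delta(u,S)-\Delta(s_{j+1},S)\le(6j+1)\alpha\,\sigma(u,s_{j+1})+2\alpha\sigma_j.\tag{12}$$
In the next round, the estimate of $s_{j+2}$ is nonnegative, so
$$\Delta(s_{j+2},S)-\Delta(s_{j+1},S)\ge(6j+5)\alpha\sigma_{j+1}.$$
Together these give $\sigma_{j+1}\le\sigma_j/2$. Nonzero values of $\sigma$ lie in $[n^{-2},1]$, so the algorithm stops within $H$ rounds.

For the returned node $s$, inequality (12) gives $a_u\le g+\epsilon\gamma\,\sigma(u,s)/2$ for all $u\notin S$. In particular $\gamma\le2g$, and so $s$ is $\epsilon$-stable. ∎

**Theorem IV.8.** *Let $G$ be connected and unweighted, and let $0<\epsilon<1$. In $\tilde O(km\epsilon^{-2})$ time, one can find a set $S$ of at most $\lceil(3+\epsilon)k\rceil$ nodes such that, with probability at least $1-1/n$,*
$$C(S)\ge\max_{|O|=k}C(O).$$

*Proof:* Start from any node, and add $\lceil(3+\epsilon)k\rceil-1$ nodes using Algorithm 1 with parameter $\epsilon'=\epsilon/13$. Since $1+2(1+\epsilon')^2\le(1-2\epsilon')(3+12\epsilon')$, Lemma IV.3 applies. A union bound covers all calls to the two routines. ∎

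## V. Worst-Case Instances

All node weights in this section are $1$, and the results hold for every tie-breaking rule.

### A. Failure After $2k-2$ Steps

**Theorem V.1.** *For every $k\ge2$ and $c>0$, there is an unweighted tree on which $f(S_{2k-2})>c\min_{|O|=k}f(O)$.*

*Proof:* Fix an integer $\ell\ge2^{k+1}$, and put $r_i=\ell^{3^{k-1-i}}$ for $1\le i<k$. Take $2k-1$ *special* nodes $p_1,\dots,p_k,o_1,\dots,o_{k-1}$, and write $o_k=p_k$. For $i<k$, join $p_i$ to $o_i$ and to $p_{i+1}$ by paths of length $r_i$. Root the tree at $p_1$.

Set $W_k=1$ and $W_i=2W_{i+1}+1/r_i$, so that $W_i<2^k$. Let $M$ be a large multiple of $r_1$. Attach $M$ leaves to $p_k$. For $i<k$, attach $MW_{i+1}$ leaves to $o_i$ and $M/r_i$ leaves to $p_i$. There are then $MW_i$ leaves below $p_i$. Constants in $O(1)$ may depend on $k$ and $\ell$.

Every branch at $p_1$ has fewer than $n/2$ nodes. So $p_1$ is the unique median, and it is selected first. We claim that, until all special nodes are selected, Greedy always selects a special child of a selected special node.

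Assume this has held so far. Components of $G-S$ without a special node have bounded size and gains $O(1)$. Every other component consists of a path of length $R=r_i$ from a selected $p_i$ to a special child $x$, together with the subtree below $x$. That subtree has $MW$ leaves, where $W=W_{i+1}$. Within the component, $\Gamma_{uu'}$ is the depth of the lowest common ancestor of $u$ and $u'$, measured from $p_i$.

The gain of $x$ is thus $MWR+O(1)$, while a node $j$ steps above $x$ has gain $MW(R-j)+O(1)$. A node $j$ steps below $x$, in a branch with $MW'+O(1)$ leaves, has gain at most
$$M\,\frac{W'(R+j)^2+(W-W')R^2}{R+j}+O(1).$$
The coefficient of $M$ is less than $WR$ exactly when $W'j/R<W-2W'$. This is clear for a leaf adjacent to $x$, where $W'=0$. Otherwise $x=p_{i+1}$ with $i+1<k$, and
$$W-2W'=1/r_{i+1},\qquad j\le2r_{i+1},\qquad R=r_{i+1}^3.$$
The inequality then follows from $2W'<\ell$. This proves the claim for large $M$.

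After $2k-2$ steps, some $o_j$ is unselected. At least $M$ leaves then have resistance at least $\ell$ to $S$, so $f(S_{2k-2})\ge M\ell$. For $O=\{o_1,\dots,o_k\}$, bounding resistances by distances gives $f(O)\le M(W_1+k-1)+O(1)$. The ratio exceeds $\ell/(2^k+k)$ for large $M$, and $\ell$ is arbitrary. ∎

### B. Failure to Match Before $\pi^2k/4$ Steps

We first realize a simpler objective inside CFCC.

**Lemma V.2.** *Let $A$ be a positive definite matrix indexed by $U$, with nonpositive off-diagonal entries. Let $\theta>0$ be a vector, and put $F(S)=\theta_{-S}^\top A_{-S}^{-1}\theta_{-S}$. There is a connected weighted graph containing $U$ with two properties:*

1. *For nonempty $S,S''\subseteq U$, the inequality $F(S)<F(S'')$ implies $f(S)<f(S'')$.*
2. *Greedy selects only nodes of $U$ until $U$ is exhausted.*

*Proof:* Put $\varphi=A^{-1}\theta>0$. Join $u,u'\in U$ by conductance $-A_{uu'}\varphi_u\varphi_{u'}$, and join $u$ to a new node $z$ by conductance $c_u=\varphi_u\theta_u$. The Laplacian grounded at $z$ is $\mathrm{diag}(\varphi)A\,\mathrm{diag}(\varphi)$. Hence the effective conductance between $z$ and $S\subseteq U$ is $\kappa(S)=F(\varnothing)-F(S)$, which is strictly increasing in $S$.

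Replace $z$ by a clique of $M$ nodes with edge conductances $M^{-3/2}$. Join each clique node to each $u$ by conductance $c_u/M$. Suppose $S$ contains $j\le1$ clique nodes. The zero-sum vectors on the remaining clique nodes form an eigenspace of $L_{-S}$ of dimension $M-j-1$, with eigenvalue $\Lambda=M^{-1/2}+\sum_uc_u/M$.

The rest of the trace is computed by merging those nodes back into $z$, with node weight $M-j$. A grounded clique node changes the conductances of this merged network by $O(M^{-1/2})$. Therefore, when $S\cap U\neq\varnothing$,
$$f(S)=\frac{M-1}{\Lambda}+\frac{M}{\kappa(S\cap U)}+O(\sqrt M).$$
When $S$ is a single clique node, $f(S)=(M-1)/\Lambda+\Omega(M^{3/2})$. Both properties follow for large $M$. ∎

**Theorem V.3.** *For every $0<c<\pi^2/4$ and all sufficiently large $k$, there is a weighted graph on which $C(S_{\lfloor ck\rfloor})<\max_{|O|=k}C(O)$.*

*Proof:* Let $N=\lfloor ck\rfloor$ and $U=O\cup\{s_1,\dots,s_N\}$, where $|O|=k$. For $0\le\tau\le c$, put
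$$\alpha=\frac{2\tau}{\pi}<\frac\pi2,\qquad\rho(\alpha)=\tan\alpha+\frac\pi2-\alpha,\qquad\omega(\tau)=\frac{\tan\alpha}{\rho(\alpha)}.$$
Let $\omega_t=\omega(t/k)\in(0,1)$. Starting from $z_0=y_0=1$, define
$$z_t=z_{t-1}-\frac{\omega_t^2}{k},\qquad y_t=y_{t-1}\Big(1-\frac{\omega_t}{k\sqrt{z_tz_{t-1}}}\Big)^{-1},\qquad\theta_t=y_t\Big(\sqrt{\frac{z_{t-1}}{z_t}}-\omega_t\Big).$$
As $k\to\infty$, the sequences $z_t$ and $y_t$ converge uniformly, with $\tau=t/k$, to the solutions of $z'=-\omega^2$ and $(\ln y)'=\omega/z$. These solutions are
$$z=\frac{\pi}{2\rho(\alpha)},\qquad y=\sec\alpha.$$
For large $k$, all $z_t$ and $\theta_t$ are therefore positive, and $y_t$ is strictly increasing. The recurrences also give
$$z_ty_t=1+\frac1k\sum_{i\le t}\omega_i\theta_i.\tag{13}$$

Let $A$ have unit diagonal, entries $-\omega_t/k$ between $s_t$ and each node of $O$, and zeros elsewhere. Let $\theta$ equal $1$ on $O$ and $\theta_t$ at $s_t$. The Schur complement of $A$ onto $O$ is $I-(1-z_N)\mathbf 1\mathbf 1^\top/k$, so $A$ is positive definite. Apply Lemma V.2.

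Suppose the current set is $S=\{s_{t+1},\dots,s_N\}$, with $t\ge1$. By (13), the vector $\varphi=A_{-S}^{-1}\theta_{-S}$ equals $y_t$ on $O$ and $\theta_i+\omega_iy_t$ at $s_i$. Selecting $u$ decreases $F$ by $\varphi_u^2/(A_{-S}^{-1})_{uu}$. For $u\in O$, this is less than $y_t^2$. For $u=s_i$, it equals
$$\frac{(\theta_i+\omega_iy_t)^2}{1+\omega_i^2/(kz_t)}.$$
This is $y_t^2$ when $i=t$. When $i<t$, it is strictly smaller, because $\theta_i+\omega_iy_t<(y_t/y_i)(\theta_i+\omega_iy_i)$ and $z_t<z_i$.

Thus Greedy selects $s_N,\dots,s_1$ in order, and decreases $F$ by $\sum_ty_t^2$. Selecting $O$ instead decreases $F$ by $kz_Ny_N^2$. With $\alpha=2c/\pi$,
$$\frac1k\sum_{t=1}^Ny_t^2\to\frac\pi2\tan\alpha,\qquad z_Ny_N^2\to\frac{\pi\sec^2\alpha}{2\rho(\alpha)}.$$
The second limit is strictly larger, since $(\pi/2-\alpha)\tan\alpha<1$. Hence $O$ is strictly more central than the greedy group for large $k$. ∎

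## VI. Related Work

**Greedy selection on Laplacians.** The same trace arises in Gaussian free fields [4], leader selection [5] and Laplacian reduction [6]. The greedy analyses there give a logarithmic factor in the group size or an exponentially decaying additive error. Reference [4] also states a constant ratio for the trace at equal budgets, deduced from [10]. That deduction controls only the reduction of the trace. The tree of Theorem V.1, with $k\ge3$ and $p_1$ grounded in advance, rules out such a ratio for Greedy.

**Selection with a larger budget.** Comparing an algorithm with an optimum that has fewer resources is the resource augmentation viewpoint of [16]. Guruswami and Sinop [7] select $N\ge k$ columns of a matrix with squared error at most $(N+1)/(N+1-k)$ times that of the best rank-$k$ approximation. Yalamanchili and Bhaskara [8] apply this to total resistance. For $N=2k-1$, that non-greedy method has a better constant than Theorem IV.6, but its factor exceeds $1$ for every $N$. Greedy sparse recovery in $O(k)$ steps is known under restricted eigenvalue assumptions [17]. Our results need no such assumption.

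**Closeness based on shortest paths.** Schulz *et al.* [9] show that greedy group closeness has unbounded ratio at equal budgets. Our tree for $k=2$ uses the same mechanism of a wasted central choice. For that centrality, Theorem IV.4 has no polynomial-time analogue unless P = NP. Indeed, if $k$ is the domination number, the optimal sum of distances is $n-k$. A set of $ck$ nodes matching this value leaves at most $(c-1)k$ nodes undominated. This would give a constant-factor approximation for dominating set, which is NP-hard [18].

## VII. Conclusion

On connected weighted graphs, Greedy comes within a factor $9$ of the best $k$-node CFCC after $2k-1$ steps, and for $k\ge2$ no smaller number of steps guarantees a bounded ratio. After $3k-1$ steps, it is at least as good as the optimum. On unweighted graphs, stable selections achieve this with $\lceil(3+\epsilon)k\rceil$ nodes in $\tilde O(km\epsilon^{-2})$ time, with high probability. The best asymptotic coefficient for matching the optimum lies between $\pi^2/4$ and $3$. We have not determined it, and we conjecture that it is $\pi^2/4$.

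## References

[1] H. Xia and Z. Zhang, "Fast maximization of current flow group closeness centrality," arXiv:2504.04472, 2025.

[2] H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, "Current flow group closeness centrality for complex networks," in *WWW*, 2019; arXiv:1802.02556.

[3] U. Brandes and D. Fleischer, "Centrality measures based on current flow," in *STACS*, 2005.

[4] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991, 2012.

[5] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] M. Fornace and M. Lindsey, "Column and row subset selection using nuclear scores: algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction," arXiv:2407.01698, 2024.

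[7] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *SODA*, 2012.

[8] P. Yalamanchili and A. Bhaskara, "Graph augmentation for minimizing effective resistances using column subset selection," arXiv:2612.12105, 2026.

[9] C. Schulz, J. Ternes, and H. Woydt, "Advances in exact and approximate group closeness centrality maximization," arXiv:2603.25642, 2026.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[11] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[12] T. Leinster, "The magnitude of metric spaces," *Doc. Math.*, vol. 18, 2013.

[13] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[14] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

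[15] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," in *FOCS*, 2016.

[16] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, 1985.

[17] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *STOC*, 2014.
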